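# The Euclidean Quadratic Capacitated Vehicle Routing Problem: An Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Quadratic Capacitated Vehicle Routing Problem (QCVRP), costs are attached to pairs of consecutive edges. In its benchmark instances with angle penalties or reload costs, the cost of a pair is its Euclidean length multiplied by a bounded factor. We ask whether this property alone yields an approximation scheme. For fixed dimension $d\ge2$, fixed fleet size and a fixed bound on the factor, we give a randomized algorithm whose expected cost is at most $1+\varepsilon$ times the optimum. No triangle inequality is assumed. With one vehicle or unit demands, it runs in time $2^{O(\varepsilon^{-d}\log(1/\varepsilon))}$ times a polynomial. With arbitrary demands given in unary, it runs in polynomial time for each fixed $\varepsilon$. Under the Gap Exponential Time Hypothesis, the exponent $\varepsilon^{-d}$ is necessary once the bound on the factor is a large enough constant, whereas the Euclidean Traveling Salesman Problem has exponent $\varepsilon^{1-d}$. If the fleet size is part of the input, no approximation scheme exists unless P = NP, even for capacity three and reload costs with two colors.

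**Key Words:** Quadratic capacitated vehicle routing problem, quadratic traveling salesman problem, angle penalties, reload costs, approximation schemes.

## 1. Introduction

Martinelli and Contardo [19] introduced the QCVRP, in which $K$ vehicles of capacity $Q$ serve a set of customers and a cost is paid for each *q-edge*, that is, each pair of consecutive edges. They generated two families of instances from the classical Capacitated Vehicle Routing Problem (CVRP). In the Angle-CVRP, the length of a q-edge is multiplied by a factor that depends on its angle. In the CVRP with reload costs (CVRP-RC), the factor depends on the colors of its two edges. Both factors are bounded, and both families come from points in the plane. Do such instances inherit the approximation schemes of Euclidean routing, and at what price?

The known schemes do not apply. They move points to a grid, bend edges through portals and shortcut the result. Here each of these operations can change the cost by a constant factor. Even replacing a very short edge can be expensive, since it affects the penalty paid on an adjacent long edge.

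This article makes three contributions. First, we give an approximation scheme for arbitrary bounded factors, in fixed dimension $d$ and for a fixed fleet size (Theorem 1). With one vehicle or unit demands, its dependence on $\varepsilon$ is $2^{O(\varepsilon^{-d}\log(1/\varepsilon))}$. Second, we show that this is optimal up to the logarithm under the Gap Exponential Time Hypothesis (Gap-ETH), for large enough constant factors (Theorem 2). Thus quadratic costs in the plane have, up to that logarithm, the exponent of Euclidean lengths in three dimensions. Third, we show that the restriction on the fleet cannot be dropped unless P = NP (Theorem 3).

Section 2 reviews related work, and Section 3 gives the definitions and the precise statements. Section 4 establishes the structure of near-optimal solutions, which Section 5 turns into an algorithm. Section 6 proves the lower bounds, and Section 7 concludes.

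## 2. Literature review

The Euclidean Traveling Salesman Problem (TSP) has polynomial-time approximation schemes due to Arora [4] and Mitchell [21]. After the improvement of Rao and Smith [25], Kisfaludi-Bak, Nederlof and Węgrzycki [17] showed that the optimal dependence on $\varepsilon$ is $2^{\Theta(\varepsilon^{1-d})}$ under Gap-ETH; see also [22]. Schemes for the unit-demand Euclidean CVRP in the plane include those for fixed $Q$ [16] and for $Q=\Omega(n)$ [5].

Linear costs within a constant factor of Euclidean distances are a special case of our setting. If they satisfy the triangle inequality, they form a doubling metric and the scheme of [6] applies. Otherwise, constant ratios follow by ignoring the perturbation or from algorithms for relaxed triangle inequalities [7]. De Berg et al. [9, Remark 10] raise this class of costs in connection with exact algorithms. We know of no earlier approximation scheme for it, even with one vehicle.

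The Quadratic Symmetric TSP (QSTSP) has been studied through polyhedra [15] and heuristics [26]. For turn penalties that do not scale with length, there is an $O(\log n)$-approximation [1], and there are constant ratios when the number of directions is bounded [13]. Reload costs on general graphs are treated in [3]. To our knowledge, only constant ratios were available for the cost functions of [19].

We borrow several ideas. These are the shifted dissection [4], the patching of a light spanner [25], the charging of a crossing to a nearby one [17], the removal of badly cut edges [11], and color-coding [2]. Lemma 2 is an analogue of the packing property of Euclidean tours [9]. Our first lower bound follows the practice of embedding a gap problem in a grid [10, 20] and uses classical permutation routing [8].

## 3. Mathematical formulation

### 3.1 Instances and results

The nodes $V=\{0,\dots,n\}$ are distinct points of $\mathbb Z^d$, and $0$ is the depot. We write $\gamma_{ij}$ for Euclidean distance and $\gamma(F)$ for the total length of an edge set $F$. Customer $i$ has a positive integer demand $q_i$, and $q_0=0$. Let $\Delta$ be the number of distinct customer demands.

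A *route* is a cycle through the depot. A route with one customer has two parallel edges. A *solution* consists of $K$ routes, each of demand at most $Q$, that together visit every customer once. The cost $c(T)$ of a route $T$ is $\gamma(T)$ plus a penalty $\pi_{ijk}$ at each node $j$, where $i$ and $k$ are the neighbors of $j$ in $T$. The instance is *$\lambda$-Euclidean* if

$$0\le\pi_{ijk}=\pi_{kji}\le\lambda(\gamma_{ij}+\gamma_{jk}).\tag{1}$$

Let $b_{ijk}=\frac12(\gamma_{ij}+\gamma_{jk})$, with edges at the depot counted twice. Before rounding, the instances of [19, Section 8.1] have no penalty at the depot, and at a customer they have

$$\pi_{ijk}=\lambda\cos(\alpha_{ijk}/2)\,b_{ijk}\qquad\text{or}\qquad\pi_{ijk}=\alpha\,|col(ij)-col(jk)|\,b_{ijk}.$$

Here $\alpha_{ijk}$ is the angle at $j$, and $col$ takes values in $\{1,\dots,\sigma\}$. The first family satisfies (1), and so does the second with $\lambda=\alpha(\sigma-1)$. Rounding changes the costs by bounded factors, so rounded instances are covered after scaling. Since we allow penalties at the depot, the case $K=1$ includes the QSTSP. It also includes all linear costs between $\gamma_{ij}$ and $(1+2\lambda)\gamma_{ij}$.

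We speak of *flat reload costs* if a customer pays $\alpha b_{ijk}$ when its two edges have different colors, and nothing otherwise. Such instances are $\alpha$-Euclidean. With two colors they are the CVRP-RC instances above. Arithmetic operations and square roots take unit time.

**Theorem 1** *Fix $d\ge2$, $\lambda$ and $K$. There is a randomized algorithm that, given a feasible $\lambda$-Euclidean instance and $\varepsilon\in(0,\frac12]$, returns a solution of expected cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is $(\Delta/\varepsilon)^{O(\varepsilon^{-d})}$ times a polynomial in $Q$ and the input size, whose degree does not depend on $\varepsilon$.*

For $K=1$ or unit demands, we may take $\Delta=1$ and $Q\le n$. In general the dependence on $Q$ is unavoidable unless P = NP, because feasibility with $K=2$ contains the Partition problem.

**Theorem 2** *Fix $d\ge2$ and $\alpha\ge24d$, and assume Gap-ETH. There is $\eta>0$ such that no algorithm finds $(1+\varepsilon)$-approximate solutions in time $2^{\eta\varepsilon^{-d}}\,n^{\eta\varepsilon^{1-d}+O(1)}$ for instances with $K=1$ and flat reload costs with rate $\alpha$ and arbitrarily many colors.*

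For randomized algorithms, Gap-ETH is understood in its randomized form.

**Theorem 3** *Fix $\alpha>0$ and let $K$ be part of the input. The CVRP-RC is NP-hard to approximate within some constant greater than one, even with two colors, unit demands, $Q=3$ and collinear nodes.*

Until Section 6 we assume $\lambda\ge1$, and hidden constants depend only on $d$, $\lambda$ and $K$.

### 3.2 Pieces and sketches

We will pay exact costs on most of a route and a crude upper bound on the rest.

A *piece* is either a path on nodes of $V$ with at least one edge, or a whole route, called a *closed* piece. The *price* $\hat c(P)$ of a closed piece is its cost. The price of a path is its length, plus the penalties at its interior nodes, plus $\lambda$ times the length of the edge at each of its two ends.

A *network* is a graph whose vertices include $V$ and have positions in $\mathbb R^d$. Its edges have Euclidean lengths. Let $U$ consist of the depot and at least one customer. A *sketch* on $U$ is one of the following:

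- a closed piece with node set $U$;
- a family $\mathcal P$ of node-disjoint paths in $U$ and a multiset $G$ of network edges, each taken at most twice, with the following property. Add to $G$ one *chord* joining the ends of each path. The resulting multigraph has an Euler tour that visits every node of $U$ not interior to a path.

The *value* of the sketch is $\sum_{P\in\mathcal P}\hat c(P)+(1+2\lambda)\gamma(G)$, with $G=\emptyset$ in the first case.

**Lemma 1** *(i) A sketch on $U$ yields, in polynomial time, a route on $U$ that contains its pieces. The other edges of the route have total length at most $\gamma(G)$, and its cost is at most the value of the sketch.*

*(ii) Let $\mathcal P$ be a family of node-disjoint subpaths of a route $T$. If a subgraph $H$ of the network connects the ends of every other edge of $T$, then there is a sketch on the nodes of $T$ with pieces $\mathcal P$ and all edges of $G$ in $H$.*

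**Proof.** (i) Follow the Euler tour and replace each chord by its path. Mark one visit to each node of $U$ that lies on no path. Join consecutive paths and marked visits by straight edges. The triangle inequality for $\gamma$ bounds their total length by $\gamma(G)$. Bounding by (1) the penalty at each node not interior to a path gives the claim on the cost.

(ii) Replace each of the other edges by a path in $H$. Then reduce every multiplicity above two by an even number, to one or two. This preserves parity and connectivity. □

## 4. Structural properties

Let $r=2^s$ be larger than a suitable constant. We will take $r=\Theta(1/\varepsilon)$. Fix an optimal solution $T_1,\dots,T_K$.

### 4.1 Solid paths

A subpath $W$ of a route is *solid* if $\gamma(W)\ge2\lambda(\gamma_e+\gamma_f)$, where $e$ and $f$ are the edges that precede and follow it, possibly equal. A whole route is also called solid.

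**Lemma 2** *Suppose that $m$ node-disjoint solid subpaths of one of the routes $T_a$ each have at most $h$ edges and length at least $\ell$. If they all lie in a ball of radius $\rho\ell$, with $\rho\ge1$, then $m=O(\rho^dh^{d-1})$.*

**Proof.** Assume $m\ge2$. Let $F$ and $X$ be the sets of edges and nodes of these subpaths, so $|X|\le2hm$. By the bound of Few [14], $X$ has a spanning tree $H$ of length $O(\rho\ell(hm)^{1-1/d})$. By Lemma 1, there is a route $T'$ on the nodes of $T_a$ that contains $T_a\setminus F$ and whose other edges have length at most $2\gamma(H)$.

Penalties change only at nodes of $X$. In the bound (1) for the new penalties, the new edges contribute at most $4\lambda\gamma(H)$. The old edges contribute at most $\gamma(F)/2$, by solidity. Optimality gives

$$0\le c(T')-c(T_a)\le2(1+2\lambda)\gamma(H)-\gamma(F)/2.$$

Since $\gamma(F)\ge m\ell$, we obtain $m=O(\rho(hm)^{1-1/d})$, which is the claim. □

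### 4.2 The connection network

Let $I$ be the least integer with $2^I\ge\operatorname{diam}(V)$, and draw $\omega$ uniformly from $\{0,\dots,2^I-1\}^d$. For $0\le k\le I$, the *cells of level $k$* are the cubes $\omega+2^k(z+[0,1)^d)$, $z\in\mathbb Z^d$, that contain a node. We identify each node with its cell of level $0$.

We build a network whose vertices are the cells, each positioned at one of its nodes. A *vertical* edge joins a cell to its parent. A *horizontal* edge joins two cells of equal level whose closures meet. Edges at level $k$ have length $O(2^k)$. An edge *leaves* a cell $C$ if exactly one of its ends is $C$ or a descendant of $C$.

**Lemma 3** *Given $\omega$, one can compute in polynomial time a network $\Gamma$, made of all vertical edges and some horizontal ones, with the following properties.*

*(i) Every cell is left by $O(r^{d-1})$ edges of $\Gamma$.*

*(ii) There is a random variable $Z$ with $\mathbb E Z=O(\mathrm{OPT}/r)$ such that, for every set $A$ of pairs of nodes, some subgraph of $\Gamma$ of length $O(\gamma(A)+Z)$ connects each pair in $A$.*

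**Proof.** Let $\Sigma$ be the greedy 2-spanner of $V$. Any two nodes are joined in $\Sigma$ by a path of at most twice their distance, and $\gamma(\Sigma)$ is at most a constant times the length of a minimum spanning tree [23]. Hence $\gamma(\Sigma)=O(\mathrm{OPT})$. Order the edges of $\Sigma$ by nondecreasing length.

For $e=uv\in\Sigma$, let $\kappa(e)$ be the least level at which, for some earlier edge $u'v'$, the nodes $u,u'$ share a cell and the nodes $v,v'$ share a cell. Put $\kappa(e)=\infty$ if there is no such level. Call $e$ *redundant* if $\kappa(e)+s\le I$ and its ends lie in different cells of level $\kappa(e)+s$. Let $Z$ be the sum of $2^{\kappa(e)}$ over the redundant edges.

For each non-redundant $e$, let $j(e)$ be least with $2^{j(e)}\ge\gamma_e$. Put in $\Gamma$ the horizontal edge between the level-$j(e)$ cells of its ends, if these cells differ.

*Property (i).* Let $C$ have level $k$. At most one vertical edge leaves $C$. At level $j\le k$, there are $O(2^{(k-j)(d-1)})$ pairs of touching cells with exactly one member in $C$. So the levels $j\ge k-s$ contribute $O(r^{d-1})$ horizontal edges.

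The remaining ones come from non-redundant edges of length at most $2^{k-s}$ with exactly one end in $C$. Each such edge joins two touching cells of level $k-s$. No two join the same pair, since the later one would be redundant. So there are again $O(r^{d-1})$.

*Property (ii).* For each redundant edge, take the vertical paths that connect $u$ to $u'$ and $v$ to $v'$. Their total length is $O(Z)$. By induction along the order, they connect the ends of any $e\in\Sigma$ to the ends of a non-redundant edge $f$ with $\gamma_f\le\gamma_e$. The ends of $f$ are joined in $\Gamma$ by a path of length $O(\gamma_f)$. Apply this to the edges of the spanner paths for the pairs in $A$.

It remains to bound $\mathbb EZ$. Fix $e=uv$ and regard $\kappa(e)$ as a function $\kappa(\omega)$. The event $\kappa(\omega)=k$ depends only on $\omega$ modulo $2^k$. If $u$ and $v$ lie in different cells of level $k+s$, there are a coordinate $t$ and an integer $x$ with

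$$\min(u_t,v_t)<x\le\max(u_t,v_t),\qquad\omega_t\equiv x\pmod{2^{k+s}}.$$

For given $t$ and $x$, the congruence has probability $2^{-k-s}$. When it holds, $\kappa(\omega)=k$ if and only if $\kappa(\omega^{t,x})=k$, where $\omega^{t,x}$ is $\omega$ with coordinate $t$ replaced by $x$. The latter event is independent of $\omega_t$. Hence $e$ contributes at most

$$\sum_{t,x}\sum_k2^k\,2^{-k-s}\Pr[\kappa(\omega^{t,x})=k]\le\|u-v\|_1/r$$

to $\mathbb EZ$. Summing over $\Sigma$ completes the proof. □

### 4.3 Candidate pieces

Set

$$M=r^{d+1},\qquad R=Mr^2,\qquad N=M^{2d}r^{d+2}.$$

Give each node an independent uniform *tag* in $\{1,\dots,N\}$. The *level-$k$ type* of a node consists of its level-$k$ cell, its tag and its demand. A *pattern of level $k$* is a sequence of between $2$ and $4r$ distinct level-$k$ types whose cells are pairwise within distance $R2^k$, marked as open or closed.

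For each pattern realized by some piece, we choose a realization of minimum price and call it a *candidate of level $k$*. Distinct types force distinct nodes, so a candidate is found by a shortest path computation on pairs of consecutive nodes. For a closed pattern we first enumerate two consecutive nodes. The number of level-$k$ candidates with a node in a given level-$k$ cell is at most

$$\big(O(R)^dN(\Delta+1)\big)^{O(r)}=(\Delta r)^{O(r)}.\tag{2}$$

### 4.4 Cutting the optimal solution

For an edge $e$ of the optimal solution, let $w(e)$ be the total length of $e$ and its two neighbors on its route. These weights sum to at most $3\,\mathrm{OPT}$. We remove the set $D$ of edges selected by two rules.

- **(C1)** Divide each route with at least $r$ edges into blocks of between $r$ and $2r-1$ consecutive edges. Select an edge of least weight in each block.
- **(C2)** Select $e$ if its ends lie in different cells of side greater than $r\gamma_e$.

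In each route, the remaining components that have an edge are pieces with at most $4r$ nodes. By the definition of prices,

$$\sum_P\hat c(P)\le\mathrm{OPT}+\lambda w(D).\tag{3}$$

We discard a piece $P$ in each of the following cases.

- **(D1)** $P$ is not solid.
- **(D2)** An edge of its route within $r$ steps of an edge of $P$ is longer than $r^2\gamma(P)$.
- **(D3)** There are a solid piece $P'$, possibly $P$ itself, with $\gamma(P)/M\le\gamma(P')\le M\gamma(P)$, and distinct nodes $v\in P$, $u\in P'$ with equal tags and $\gamma_{uv}\le2M\gamma(P)$.

For each remaining piece, let $k(P)$ be the least $k\ge0$ with $\gamma(P)\le R2^k$. Then $k(P)\le I$, because $\gamma(P)\le4r2^I$. By (D3) the nodes of $P$ have distinct tags, so $P$ realizes a pattern of level $k(P)$. Let $P^*$ be the candidate for this pattern, and let $v^*$ be the node of $P^*$ corresponding to $v\in P$. We have $\hat c(P^*)\le\hat c(P)$.

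If $k(P)=0$, then $P^*=P$. Otherwise $2^{k(P)}<2\gamma(P)/R$, so the cells of level $k(P)$ have diameter at most $\gamma(P)$. In both cases

$$\gamma_{vv^*}\le\gamma(P).\tag{4}$$

Finally, we apply one more rule, simultaneously to all remaining pieces.

- **(D4)** Discard $P$ if some piece $P'$ that passed (D1)–(D3) has $\gamma(P')>M\gamma(P)$ and $P'^*$ has a node within distance $\gamma(P)$ of a node of $P$.

The pieces left are *retained*. Let $A$ be the set of edges of the optimal solution that lie in no retained piece.

**Lemma 4** $\mathbb E\,w(D)=O(\mathrm{OPT}/r)$ *and* $\mathbb E\,\gamma(A)=O(\mathrm{OPT}/r)$.

**Proof.** Rule (C1) selects weight at most $3\,\mathrm{OPT}/r$. An edge $uv$ is separated at level $k$ with probability at most $\|u-v\|_1/2^k$, and separation at one level implies separation at all lower levels. So (C2) selects each edge with probability at most $\sqrt d/r$. This proves the first claim.

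The pieces discarded by (D1) have total length at most $4\lambda\gamma(D)$.

For (D2), an edge $f$ is within $r$ steps of at most $2r+1$ pieces, and those it eliminates are shorter than $\gamma_f/r^2$. The total is $O(\mathrm{OPT}/r)$.

For (D3), condition on $\omega$ and fix $P$. The relevant pieces $P'$ lie in a ball of radius $4M\gamma(P)$. Lemma 2 with $\ell=\gamma(P)/M$ and $\rho=4M^2$ shows that there are $O(M^{2d}r^{d-1})$ of them. There are thus $O(M^{2d}r^{d+1})$ relevant pairs $(u,v)$, and $P$ is discarded with probability $O(1/r)$.

For (D4), fix $P'$, a node $x$ of $P'^*$ and a power of two $\ell<\gamma(P')/M$. The pieces with length in $[\ell,2\ell)$ that are discarded because of $x$ are solid and lie within distance $4\ell$ of $x$. By Lemma 2 there are $O(r^{d-1})$ of them. Summing over $\ell$ and over the at most $4r$ choices of $x$, the length discarded because of $P'$ is $O(r^d\gamma(P')/M)=O(\gamma(P')/r)$. □

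### 4.5 Exchanging pieces for candidates

A candidate may use customers that were served elsewhere, possibly by another vehicle. The next lemma repairs all such conflicts at once.

**Lemma 5** *There is a demand-preserving permutation $\varphi$ of $V$ with $\varphi(v)=v^*$ for every node $v$ of a retained piece. Moreover, a set of vertical edges of total length $O(\mathrm{OPT}/r)$ connects every node $v$ to $\varphi(v)$.*

**Proof.** Only the depot can belong to several pieces, and $0^*=0$ because no customer has demand zero. So $v\mapsto v^*$ is well defined.

Suppose that $v^*=u^*$ for distinct nodes $v\in P$ and $u\in P'$ of retained pieces, with $\gamma(P)\le\gamma(P')$. Then $u$ and $v$ have equal tags, and $\gamma_{uv}\le\gamma(P)+\gamma(P')$ by (4). If $\gamma(P')\le M\gamma(P)$, rule (D3) discards $P$. Otherwise rule (D4) does, since $u^*$ is within distance $\gamma(P)$ of $v$. Hence the map is injective.

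The arcs $v\to v^*$ therefore form disjoint paths and cycles, along which the demand is constant. Define $\varphi$ by closing each path into a cycle and fixing all other nodes.

If $v\ne v^*$, a vertical path through their common cell of level $k(P)$ joins them and has length $O(\gamma(P)/R)$. These paths have total length $O(r\,\mathrm{OPT}/R)$. They also connect the two ends of each closing arc. □

### 4.6 Pieces that cross a cell

A piece *crosses* a cell if it has nodes both inside and outside the cell.

**Lemma 6** *Let $C$ be a cell of level $k$. There are $O(r^{d-1})$ retained pieces $P$ such that $P^*$ crosses $C$. For some level $k'$, each of them has $k(P)$ within $O(\log r)$ of $k$ or of $k'$.*

**Proof.** Let $L=2^k$. We distinguish two cases.

*Case 1: $k(P)\le k$.* Here $P^*$ crosses $C$ if and only if $P$ does. For each such $P$, choose an edge $e_P$ of $P$ with exactly one end in $C$. Its length is at least $L/r$ by (C2). Thus $L/r\le\gamma(P)\le R2^{k(P)}$, which gives $k(P)\ge k-O(\log r)$.

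We grow a subpath $W$ of the route of $P$, starting from $e_P$. While $W$ is not solid, we add the longer of its two adjacent edges. Each step multiplies $\gamma(W)$ by at least $\beta=1+1/(4\lambda)$. By (D2) and $\gamma(P)\le RL$, after $t\le r$ steps we have

$$\beta^tL/r\le\gamma(W)\le(t+1)r^2RL.$$

For large $r$ this is impossible with $t=r$. So the process stops earlier, at a solid $W_P$. Its length lies in $[\ell_j,2\ell_j)$, where $\ell_j=2^jL/r$ and $0\le j=O(\log r)$. Since $\beta^t\le2^{j+1}$, it has at most $h_j=O(j+1)$ edges.

Fix a route and a value of $j$. The edges $e_P$ are distinct, so each $W_P$ in this class shares a node with $O(h_j)$ others. A fraction $\Omega(1/h_j)$ of them is therefore node-disjoint. Each $W_P$, viewed as a curve, meets the boundary of $C$. This boundary can be covered by $O(1+(r/2^j)^{d-1})$ balls of radius $\ell_j$. By Lemma 2, each ball meets $O(h_j^{d-1})$ members of the disjoint subfamily. The number of pieces in Case 1 is thus

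$$O\Big(\sum_{j=0}^{O(\log r)}(j+1)^d\big(1+(r/2^j)^{d-1}\big)\Big)=O(r^{d-1}).$$

*Case 2: $k(P)>k$.* Since $P^*$ has a node in $C$, the piece $P$ has a node in the level-$k(P)$ cell containing $C$. That cell has diameter at most $\gamma(P)$. If $P'$ is another piece in this case, then $P'^*$ also has a node in $C$, so (D4) implies $\gamma(P')\le M\gamma(P)$.

Let $k'$ be the largest level among these pieces, and let $C'$ be the cell of level $k'$ containing $C$. Every $P$ in this case satisfies

$$2^{k'}<2M\gamma(P)/R=2\gamma(P)/r^2.$$

In particular, $k(P)\ge k'-O(\log r)$. Moreover, $P$ has a node in $C'$ and an edge of length at least $\gamma(P)/(4r)$, which exceeds the diameter of $C'$. So $P$ crosses $C'$, and Case 1 applied to $C'$ bounds the number of these pieces. □

## 5. The approximation algorithm

A *plan* is a partition of the customers into $K$ nonempty sets of demand at most $Q$, with a sketch on each set together with the depot. Its pieces must be candidates and its network must be $\Gamma$. Its value is the sum of the values of its sketches.

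A plan is *thin* if, for every cell, the candidates of the plan that cross it satisfy the two conclusions of Lemma 6, with the constants of that lemma.

**Algorithm 1**

1. Draw the shift $\omega$ and the tags.
2. Compute $\Gamma$ and all candidates.
3. Find a thin plan of minimum value.
4. Convert its sketches into routes by Lemma 1(i).

**Proposition 1** *A thin plan always exists, and the expected minimum value of a thin plan is at most $(1+O(1/r))\mathrm{OPT}$.*

**Proof.** The routes $\varphi(T_1),\dots,\varphi(T_K)$ form a solution, since $\varphi$ preserves demands and fixes the depot. They contain the candidates $P^*$ of the retained pieces. Their other edges are the pairs $\varphi(u)\varphi(v)$ with $uv\in A$.

Let $H$ be the union of the subgraph that Lemma 3(ii) provides for $A$ and the vertical edges of Lemma 5. Then $H$ connects the ends of all these other edges, and $\mathbb E\gamma(H)=O(\mathrm{OPT}/r)$ by Lemmas 3–5. Each route is either a closed candidate or has a sketch by Lemma 1(ii). The resulting plan is thin by Lemma 6. By (3), its value is at most

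$$\mathrm{OPT}+\lambda w(D)+2K(1+2\lambda)\gamma(H).$$

Lemma 4 completes the proof. □

**Proposition 2** *A thin plan of minimum value can be found in time $(\Delta r)^{O(r^d)}$ times a polynomial in $Q$ and the input size.*

**Proof.** We use dynamic programming on the cells. A closed piece is treated as having its customers in the interior and a loop at the depot as its chord. A vehicle that uses such a piece may use no edge of $\Gamma$ at the depot.

For each vehicle, the state of a cell $C$ records:

1. its candidates that cross $C$;
2. the multiplicities of the edges of $\Gamma$ that leave $C$;
3. the partition of the leaving edges and chords according to the component, inside $C$, to which they are attached;
4. the number, zero or one, of components inside $C$ that have an edge or chord and from which nothing leaves;
5. the total demand of its customers in $C$, which must be at most $Q$.

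For item 1, thinness lets us first choose $k'$ and then choose $O(r^{d-1})$ candidates from $O(\log r)$ levels. At each of these levels, only $r^{O(1)}$ cells meet $C$. By (2), there are $(I+1)(\Delta r)^{O(r^d)}$ possibilities. By Lemma 3(i), items 2–4 have $r^{O(r^{d-1})}$ possibilities. Item 5 has at most $(Q+1)^K$.

Consider a cell of level $0$, with node $v$. Every piece through $v$ crosses the cell, so the state lists all such pieces. It also gives the degree of $v$ in each multigraph. We check the following conditions:

- a customer is served by exactly one vehicle, and the depot by all;
- $v$ lies on at most one piece of each vehicle serving it, and on no piece of any other vehicle;
- each degree of $v$ is even, and is positive for a vehicle serving $v$ unless $v$ is interior to one of its pieces.

At a higher cell $C$, we enumerate states for its at most $2^d$ children, and multiplicities for the $O(1)$ edges at the vertex $C$. These must agree on shared edges and give even degrees at $C$. A listed candidate must be listed, for the same vehicle, by every child that contains one of its nodes. The choices determine the state of $C$, which we keep if it is among those allowed above. We pay for a piece or an edge at the first cell that contains all of it.

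Finally, we combine the at most $2^d$ cells of level $I$ in the same way. For each vehicle we require positive demand and exactly one component with an edge or chord. The accepted combinations are exactly the thin plans. There are at most $n+1$ cells on each of the $I+1$ levels, which gives the stated time. □

**Proof of Theorem 1.** Take $r$ to be a power of two of order $1/\varepsilon$, with a sufficiently large constant factor. Combine Propositions 1 and 2 with Lemma 1(i). □

**Remark 1** Exact optimization behaves differently. Place $n$ nodes on a line at the points $2^i$, and let edge $ij$ cost $2^i+2^j+a_{ij}$ with $a_{ij}\in\{0,1\}$. These costs are within a factor 4 of the distances, and every tour costs a constant plus the sum of its $a_{ij}$. They therefore encode Hamiltonicity of any $n$-vertex graph. So the subexponential algorithm of [9] has no extension to constant distortion unless the Exponential Time Hypothesis fails.

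## 6. Lower bounds

### 6.1 One vehicle

We use the following consequence of Gap-ETH [12, 18], stated in [10, Lemma 3]. Consider formulas with $m$ clauses, at most three literals per clause and at most three occurrences per variable. For some $\delta,\zeta>0$, no algorithm running in time $2^{\zeta m}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses.

The idea is that a path with $O(g)$ edges can carry $g$ bits in its color, and that losing them costs a constant. We first allow nodes to coincide.

**The grid.** Let $g$ be least with $g^{d-1}\lfloor g/3\rfloor\ge3m$, so $g^d=\Theta(m)$. The *sites* are the points of $\{2,4,\dots,2g\}^d$. The *hubs* are the integer points at distance one from a site. A *line* consists of $g$ sites that differ in one coordinate, together with the $g+1$ hubs collinear with them.

Create one *token* for each occurrence of a variable, and add dummy tokens to reach $g^d$. Choose two bijective placements of the tokens on the sites. In the initial placement, the tokens of each variable share a line in direction 1. In the final placement, the tokens of each clause share a line in direction 1.

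We can pass from the first to the second by permutations $\tau_1,\dots,\tau_{2d-1}$ of the sites that move tokens along lines in directions $1,2,\dots,d,\dots,2,1$, respectively [8]. Indeed, the tokens form a $g$-regular bipartite multigraph between initial and final lines in direction 1. By König's theorem it has a proper edge coloring with $g$ colors. Move each token to the hyperplane indexed by its color, route it to its final line within that hyperplane by induction on $d$, and then move it along that line.

**Posts and tracks.** At each site $z$ we place customers called *posts*. There are posts $(z,t,b)$ for $0\le t\le2d-1$ and $b\in\{0,1\}$, with the two values of $b$ identified when $t=0$ or $t=2d-1$. There are also $2d$ *ring posts*. This gives $B=6d-2$ posts per site.

Consider a sequence hub, post, hub, …, post, hub, with distinct posts and consecutive members at distance one. Create a new customer for each occurrence of a hub, and one more at each end hub. This yields a path, called a *track*, whose first and last edges have length zero and whose other edges have length one. Each track gets its own color. We create two kinds of tracks.

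- *Ring tracks.* At each site, order the $2d$ adjacent hubs cyclically. Join each consecutive pair by a track through its own ring post.
- *Main tracks.* Take a layer $t\in\{1,\dots,2d-1\}$, a line $\ell$ in the direction of $\tau_t$, and bits $x_z$ for the sites $z\in\ell$. We read $x_z$ as the value of the token located at $z$ just before $\tau_t$ is applied. The track runs along $\ell$ through the posts $(z,t-1,1-x_z)$. It then returns along $\ell$ through the posts $(\tau_t(z),t,x_z)$, in geometric order. For $t=1$ we keep only the choices of bits that are consistent on each variable. For $t=2d-1$ we keep only those that satisfy the clauses placed on $\ell$.

The depot is a further node at some hub. Every edge outside the tracks gets a color used nowhere else. Demands are unit, $K=1$ and $Q=n$. We have $n=2^{O(g)}$.

**Lemma 7** *If the formula is satisfiable, some route costs $2Bg^d$.*

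**Proof.** Give the tokens their values in a satisfying assignment, and give the dummies the value zero. Choose the corresponding main track for each layer and line, together with all ring tracks. These tracks cover every post exactly once.

View each chosen track as an edge between its end hubs. The main tracks are loops. The ring tracks form cycles whose union connects all hubs. Follow an Euler tour of this multigraph, joining consecutive tracks by edges of length zero. On one such passage through each hub, collect all its unused nodes. Colors change only between edges of length zero, so the cost is two per post. □

**Lemma 8** *If every assignment violates at least $\delta m$ clauses, every route costs at least $2Bg^d+\delta m/(2dg)$.*

**Proof.** Fix a route through all nodes. A *fault* is a customer at which the color changes and which has an incident edge of positive length. Let $F$ be the number of faults. Each pays a penalty of at least $\alpha/2$.

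Consider a site without faults. If one of its posts had an incident edge of length zero, following such edges would lead to a post with one edge of length zero and one of positive length. That post would be a fault, since an edge between two posts has its own color. So every post of the site has two edges of positive length and equal color. It therefore follows a track, along two unit edges to hubs. Since $\alpha\ge4B+2$, the route costs at least

$$2B(g^d-F)+\alpha F/2\ge2Bg^d+F.\tag{5}$$

Call a track *used* if the route contains it. If a line has no faults and the route contains a unit edge of a main track on that line, then the color cannot change along the track, so the track is used. Two used tracks cannot share a post.

Let a token have successive positions $z_0,\dots,z_{2d-1}$ and move along lines $\ell_1,\dots,\ell_{2d-1}$. Call it *good* if these lines have no faults. For a good token, we claim that exactly one track of layer $t$ on $\ell_t$ is used for each $t$, and that all these tracks give the token the same value.

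The single post at $z_0$ with $t=0$ lies on every track of layer 1 on $\ell_1$, and on no other track. So exactly one of them is used. Suppose now that the unique used track of layer $t<2d-1$ gives the value $b$. It passes through $(z_t,t,b)$. The post $(z_t,t,1-b)$ must then lie on a used track of layer $t+1$ on $\ell_{t+1}$, and this track also gives the value $b$. Any other track of that layer and line would need one of these two posts. This proves the claim.

Assign each variable its value in the used track of layer 1 on its initial line, if that line has no faults, and an arbitrary value otherwise. By the claim, every clause whose tokens are good is satisfied. A fault lies on at most $d$ lines. A line is traveled by at most $2g$ tokens, since each direction occurs in at most two layers. Hence $2dgF\ge\delta m$, and (5) gives the result. □

**Proof of Theorem 2.** Multiply all coordinates by $\lceil\alpha\rceil n^3$ and move the nodes to distinct integer points, each by a distance of at most $n$. This changes the cost of any route by $O(\alpha n^2)$, which is negligible at the new scale.

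By Lemmas 7 and 8, an approximation with $\varepsilon=\Theta(1/g)$ distinguishes the two kinds of formulas. The instance is built in time $2^{O(g)}$. An algorithm as in the statement would thus solve the gap problem in time $2^{O(\eta g^d)+O(g)}$. This is below $2^{\zeta m}$ for small $\eta$ and large $m$. □

### 6.2 Unbounded fleet

**Proof of Theorem 3.** We reduce from three-dimensional matching with $3m$ elements, each in a bounded number of triples. Petrank [24] showed that, for some $\delta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching misses at least $\delta m$ elements.

Build a graph $H$ with one vertex per element. For each triple $\{x_1,x_2,x_3\}$, add nine vertices $a_i,b_i,c_i$ for $i=1,2,3$. Add the path $a_1a_2a_3$ and the edges $a_ib_i$, $b_ic_i$ and $b_ix_i$. The $n=O(m)$ vertices of $H$ are the customers. Place them on a ray from the depot at distances $S+1,\dots,S+n$, where $S=n^2$. Edges of $H$ and edges at the depot get color 1, and all other edges get color 2.

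Let $K=n/3$ and $Q=3$, so every route has three customers. Call a route $0,u,v,w,0$ *bad* if $uvw$ is not a path of $H$. A bad route costs at least $(2+\alpha)S$. Any other route costs $2S+O(n)$.

A perfect matching gives a solution with no bad route. For a chosen triple, use $a_1a_2a_3$ and the paths $c_ib_ix_i$. For any other triple, use the paths $c_ib_ia_i$.

Conversely, suppose a solution has $F$ bad routes. Call a triple *damaged* if one of its nine vertices lies on a bad route. At most $3F$ triples are damaged. In an undamaged triple, each $c_i$ lies on $c_ib_ia_i$ or $c_ib_ix_i$. If the second option occurs for some $i$, then $a_i$ must lie on $a_1a_2a_3$, so the second option occurs for all $i$. The undamaged triples that use this option form a matching.

An element missed by this matching lies on a bad route or belongs to a damaged triple. So at most $12F$ elements are missed. In a negative instance, $F\ge\delta m/12=\Omega(K)$. The optimum is then at least $(2+\Omega(\alpha))SK$, against $(2+o(1))SK$ in a positive instance. □

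**Remark 2** Without penalties, the planar problem with unit demands and $Q=3$ has an approximation scheme [16]. Theorem 3 shows that reload costs with any positive rate destroy it, unless P = NP.

## 7. Concluding remarks

For fixed dimension and fleet size, and demands given in unary, bounded penalties on q-edges preserve the existence of an approximation scheme. This covers both cost families of Martinelli and Contardo, as well as non-metric linear costs of bounded distortion. With one vehicle and a large enough bound on the penalties, the optimal exponent under Gap-ETH is $\varepsilon^{-d}$ up to a logarithmic factor, one power of $1/\varepsilon$ more than for Euclidean lengths. The hidden constants are large, and the algorithm is not meant to compete with branch-and-cut.

Three questions remain open. The first is whether the logarithm in the exponent can be removed. The second concerns special cost structures. Theorem 2 uses many colors and a large rate, so it does not rule out the exponent $\varepsilon^{1-d}$ for angle penalties, few colors, small $\lambda$ or linear costs. The third is whether the Angle-CVRP with fixed capacity has an approximation scheme when the fleet is unbounded.
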